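# Lazy or Immediate Exploration Minimizes the Actual Regret in Scalar, Static, Non-linear Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online optimization of a static non-linear system with one unknown parameter. Wang, Pasquini, Colin and Hjalmarsson showed that an upper bound on an approximation of the regret is minimized by exploring either never (lazy) or only at the first time instant (immediate). We strengthen this result in two ways. First, we prove it at every horizon for the non-linear information dynamics that their upper bound discards. Second, when information grows superlinearly and subexponentially with the cost of the input, we remove all approximations. We determine the minimax actual regret over all adaptive policies, including its leading constant. One pilot measurement followed by lazy or immediate exploration attains it, without knowledge of the parameter. In their quadratic example the minimax regret is $3(T/4)^{1/3}+O(1)$ for horizon $T$. A single binary pulse is within 28 of optimal for every $T$, whereas a single Gaussian pulse incurs regret of order at least $T^{5/12}$.

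## I. Introduction

A controller that learns from data pays for its information with performance. Early quantitative accounts of this price were given by Lai and Robbins for stochastic approximation [1] and by Lai and Wei for self-tuning regulators [2]. In those problems the optimal input is itself informative, and the cumulative loss, or regret, is logarithmic in the horizon $T$. When the optimal input can be uninformative, the typical order is $\sqrt T$. This has been established in dynamic pricing [3], [4] and for the linear quadratic regulator [5], [6], often by means of the van Trees inequality [7]. A parallel line of work asks when the exploration should take place. The batch-wise study [8] found numerically that it belongs at the start. In [9] it was proved, for an approximate regret model of linear systems, that the best exploration is lazy or immediate.

Wang, Pasquini, Colin and Hjalmarsson [10] obtained the same dichotomy for static non-linear systems whose information is convex in the exploration variance. Their theorem concerns a surrogate for the regret. It rests on Taylor expansions and on an estimator assumed to be unbiased and efficient. It also omits the information generated by the estimation error, and the resulting design depends on the true parameter.

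The closest result for the actual regret is due to Gradina [11]. There, information is linear in the energy of an injected probe, and the exploitation input carries none. One probe of fixed magnitude is shown to attain the sharp local minimax constant in front of $\sqrt T$, and one Gaussian probe to lose that rate. Jia [12] studies a linear observation model in which the whole input is informative, and obtains a local minimax value given by a stochastic control problem.

This paper treats the non-linear model of [10], in which the whole input is informative. Theorem 1 contains the theorem of [10] and extends it to the full information dynamics. Theorem 2, our main result, gives the sharp minimax value of the actual regret under superlinear information, a regime outside [11] and [12]. In this regime the expected Fisher information can be made arbitrarily large at arbitrarily small cost, so the van Trees argument of [11] gives no useful bound. We bound the information along each trajectory instead, starting from the posterior form of that inequality [13].

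## II. Problem statement

The parameter $\theta$ lies in a known compact interval $\Theta$. The cost is $\Phi(u,\theta)$, and the input $u\in\mathbb R$ is unconstrained. The measurements are

$$y_t=h(u_t,\theta)+e_t,\qquad t=1,\dots,T, \tag{1}$$

with independent standard Gaussian $e_t$. A known noise variance can be absorbed in $h$.

**Assumption 1.** $\Phi$ and $h$ are $C^2$ on $\mathbb R\times\Theta$. Each $\Phi(\cdot,\theta)$ has a unique minimizer $U(\theta)$, and $H(\theta):=\partial_u^2\Phi(U(\theta),\theta)>0$. The map $U$ is $C^1$ and $U'$ does not vanish.

A *policy* chooses $u_t$ as a measurable function of $y_1,\dots,y_{t-1}$ and an independent random seed. It may depend on $T$. With $\ell(u,\theta)=\Phi(u,\theta)-\Phi(U(\theta),\theta)$, its actual regret is

$$R_T(\theta)=\sum_{t=1}^T\mathbb E_\theta\,\ell(u_t,\theta). \tag{2}$$

The policies of [10] form the subclass $u_t=U(\hat\theta_t)+\sqrt{x_t}\,\bar\alpha_t$. Here $\hat\theta_t$ is an estimate, $\bar\alpha_t$ is zero-mean white noise of unit variance, and the variances $x_t$ are fixed in advance. We will write

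$$g=\partial_\theta h,\qquad K=\tfrac12H\,(U')^2,\qquad j(\theta)=g(U(\theta),\theta)^2,\qquad Z=\{\theta\in\Theta:j(\theta)=0\}. \tag{3}$$

Thus $K$ converts squared estimation error into regret, and $Z$ is the set of parameters whose optimal input is uninformative.

## III. Regret approximation & model uncertainties

### A. Regret approximation

For a fixed $\theta$, the incremental information function of [10] is, after normalization,

$$\mathcal I(x,v)=U'(\theta)^{-2}\,\mathbb E\big[g\big(U(\theta)+\sqrt v\,\zeta+\sqrt x\,\bar\alpha,\ \theta\big)^2\big]. \tag{4}$$

Here $\zeta$ is standard Gaussian and independent of $\bar\alpha$, and $v$ is the variance of the exploitation input. Given $v_0>0$, the approximate regret leads to the design problem

$$\min_{x_1,\dots,x_{T-1}\ge0}\ \tilde R(x)=\sum_{t=1}^{T-1}(v_t+x_t),\qquad \frac1{v_t}=\frac1{v_{t-1}}+\mathcal I(x_t,v_{t-1}). \tag{5}$$

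The theorem of [10] concerns the simpler problem in which $\mathcal I(x,v)$ is replaced by a convex increasing function $i(x)=\mathcal I(x,0)$. We keep the second argument, and allow any $\mathcal I$ with the following property.

**Assumption 2.** $\mathcal I$ is continuous and non-negative on $[0,\infty)\times(0,v_0]$, and non-decreasing in its first argument. For some $\lambda\in[0,1]$, all $x,z\ge0$ and all $0<v'\le v\le v_0$,

$$\mathcal I(z,v)-\mathcal I(0,v')\le\mathcal I\big(x+z+\lambda(v-v'),v_0\big)-\mathcal I(x,v_0). \tag{6}$$

The problem solved in [10] satisfies (6) with $\lambda=0$. For this it is enough that $i-i(0)$ be superadditive, which is weaker than convexity.

With Gaussian exploration, (4) gives $\mathcal I(x,v)=i(x+v)$ for every $h$. For $\lambda=1$, the two sides of (6) are then increments of $i$ over intervals of equal length, starting at $v'$ and at $x+v_0\ge v'$. Hence the convexity assumed in [10] already implies (6).

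**Example 1** (from [10]). Let $\Phi=u^2+2(\theta+1)u$ and $h=\theta u^2$, and put $\mu=U(\theta)=-(\theta+1)$. For any symmetric $\bar\alpha$ with finite fourth moment $k$,

$$\mathcal I(x,v)=kx^2+6(v+\mu^2)x+3v^2+6\mu^2v+\mu^4 .$$

Let $\delta=v-v'$ and $\lambda=1$. The left side of (6) equals $kz^2+6(v+\mu^2)z+(3v+3v'+6\mu^2)\delta$. The right side is at least $k(z+\delta)^2+6(v_0+\mu^2)(z+\delta)$. So (6) holds, and it is strict when $v'<v$.

### B. Model uncertainty

To treat (2) itself, we need to know how much a large input costs and how much it reveals. We make no assumption on estimators.

**Assumption 3.** There are continuous functions $a,b:\Theta\to(0,\infty)$, $\varphi:\mathbb R\to[0,\infty)$ and $\psi:[0,\infty)\to[0,\infty)$ with the following properties.

1. $\psi(0)=0$, the ratio $\psi(x)/x$ is positive, non-decreasing and unbounded on $(0,\infty)$, and $\log\psi(x)=o(x)$ as $x\to\infty$.
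2. As $|u|\to\infty$, we have $\varphi(u)\to\infty$ and, uniformly in $\theta$,

$$\ell=(a(\theta)+o(1))\varphi(u),\qquad g^2\le(b(\theta)+o(1))\psi(\varphi(u)),\qquad(\partial_\theta g)^2=O\big(\psi(\varphi(u))\big). \tag{7}$$

3. The middle relation in (7) is an equality as $u\to+\infty$.

For instance, let $\Phi$ and $g$ be polynomials in $u$ of degrees $d$ and $n$, with $2n>d$ and leading coefficients that do not vanish on $\Theta$. Then Assumption 3 holds with $\varphi(u)=|u|^d$ and $\psi(x)=x^{2n/d}$. The dependence on $\theta$ may be non-linear. Example 1 has $\varphi(u)=u^2$, $\psi(x)=x^2$ and $a=b=K=1$.

A *pulse of level $x$* is the largest input $u$ with $\varphi(u)=x$. Its cost and the estimation error it leaves are balanced in

$$F_{T,\theta}(x)=a(\theta)x+\frac{TK(\theta)}{b(\theta)\psi(x)},\qquad W_T(\theta)=\min_{x>0}F_{T,\theta}(x). \tag{8}$$

Let $x_T(\theta)$ be the smallest minimizer. For a compact interval $\Theta'\subseteq\Theta$, define

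$$V_T(\Theta')=\begin{cases}\displaystyle\max_{\theta\in Z\cap\Theta'}W_T(\theta),&Z\cap\Theta'\ne\emptyset,\\[2mm] \displaystyle\max_{\theta\in\Theta'}\frac{K(\theta)}{j(\theta)}\,\log T,&Z\cap\Theta'=\emptyset.\end{cases} \tag{9}$$

## IV. Theoretical results

We begin with the design problem (5).

**Definition 1** ([9], [10]). The schedule $(X,0,\dots,0)$ is *lazy* if $X=0$ and *immediate* if $X>0$. We denote its trajectory in (5) by $v_t^X$.

**Theorem 1.** *Under Assumption 2, for every $T\ge2$, problem (5) has a lazy or immediate minimizer. If $\lambda<1$, or if (6) is strict whenever $v'<v$, then every minimizer is lazy or immediate. The lazy schedule is optimal if and only if*

$$\sum_{t=1}^{T-1}\big(v_t^0-v_t^X\big)\le X\qquad\text{for all }X>0 .$$

*Proof.* See Appendix B.

**Remark 1.** Taking $\mathcal I(x,v)=i(x)$ recovers the dichotomy of [10], and letting $X\downarrow0$ recovers its sufficient condition for immediate excitation.

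Convexity and monotonicity cannot replace (6) for a general $\mathcal I$. Take $T=101$, $v_0=1$ and $\mathcal I=x+\nu(v)$, where $\nu$ is continuous and non-decreasing, equals 0 for $v\le1/4$, and equals 2 for $v\ge1/3$. A level $X\ge1$ costs $X+100/(3+X)\ge17$. A level $X<1$ keeps $1/v_t<6$, and so costs more than $100/6$. The delayed schedule $(0,5,0,\dots,0)$ costs $5+1/3+9.9<16$.

We now turn to the actual regret. Let $\bar x$ solve $\bar x\,\psi(\bar x)=\log^2T$. Choose $\rho=\rho_T\to0$ so slowly that

$$\rho^2\psi(\bar x)/\log T\to\infty,\qquad \rho\min_\Theta W_T/\log T\to\infty .$$

Appendix C shows that this is possible.

**Definition 2.** For large $T$, the *piloted policy* applies a pulse of level $\bar x$ at $t=1$, and computes the least-squares estimate $\vartheta\in\Theta$ from $y_1$. It sets $\gamma=g(U(\vartheta),\vartheta)$ and $B=\Theta\cap[\vartheta-\rho,\vartheta+\rho]$, and then takes one of two branches.

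- *Immediate*, if $\gamma^2<\rho$. Apply a pulse of level $x_T(\vartheta)$ at $t=2$. Compute the least-squares estimate $\hat\theta\in B$ from $y_2$, and use $u_t=U(\hat\theta)$ for $t\ge3$.
- *Lazy*, if $\gamma^2\ge\rho$. Use $u_t=U(\hat\theta_t)$ for $t\ge2$, where $\hat\theta_2=\vartheta$ and, with $\Pi_B$ the projection onto $B$,

$$\hat\theta_{t+1}=\Pi_B\Big[\hat\theta_t+\frac{y_t-h(u_t,\hat\theta_t)}{\gamma\,(t+1/\rho)}\Big]. \tag{10}$$

Recursion (10) is stochastic approximation with an estimated efficient gain, as in [1].

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $\Theta'\subseteq\Theta$ be a compact interval with non-empty interior. The following statements hold as $T\to\infty$.*

*(a) With the infimum taken over all policies,*

$$\inf\ \sup_{\theta\in\Theta'}R_T(\theta)=(1+o(1))\,V_T(\Theta'). \tag{11}$$

*(b) The piloted policy, which does not depend on $\Theta'$, satisfies $\sup_{\Theta'}R_T\le(1+o(1))V_T(\Theta')$. This bound also holds when $\Theta'$ is a single point.*

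*(c) Suppose that $\psi(x)=x^p$ with $p>1$ and that $Z\cap\Theta'\neq\emptyset$. Then*

$$V_T(\Theta')=\Big(1+\frac1p\Big)\max_{\theta\in Z\cap\Theta'}\Big(\frac{p\,a(\theta)^pK(\theta)}{b(\theta)}\,T\Big)^{1/(p+1)}. \tag{12}$$

*Let $\theta_0$ attain this maximum and put $x^*=x_T(\theta_0)$. Every sequence of policies that attains (11) satisfies, for each $\delta\in(0,1)$,*

$$\sup_{\theta\in\Theta'}\mathbb P_\theta\Big(\exists\, s\le\delta T:\ |\varphi(u_s)-x^*|\le\delta x^*\ \text{ and }\ \max_{t\ne s}\varphi(u_t)\le\delta x^*\Big)\to1 .$$

*Proof.* See Appendix C.

**Remark 2.** The set $Z$ decides between the two kinds of exploration. Away from $Z$, only the pilot is used, and its share of the regret vanishes. If $Z\cap\Theta'\ne\emptyset$ and $\psi$ is a power, part (c) shows that one early, dominant pulse of essentially deterministic level is necessary at the least favourable parameters.

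**Remark 3.** The pilot cannot be dropped in general. Take $\Phi=(1+(\theta+1)^2)(u+\theta+1)^2$, $h=\theta u^2$ and $\Theta'=\Theta=[-2,0]$. With $\varphi(u)=u^2$ and $p=2$, we have $Z=\{-1\}$ and $V_T=\frac32x^*$.

Suppose a policy with $u_t\in U(\Theta)$ for all $t\ge2$ attained (11). The law of $u_1$ does not depend on $\theta$, so (c) would give $u_1^2/x^*\to1$ in probability. Since $a(0)=2$, we would get $R_T(0)\ge(\frac43-o(1))V_T$, a contradiction.

## V. Example (continued)

### A. Objectives of the example

We return to Example 1 with $\Theta=[-2,0]$, for which (12) gives $V_T=3(T/4)^{1/3}$. The simulations of [10] favour binary over Gaussian pulses, and the explanation was left open there. The surrogate (5) suggests the opposite, since its information increases with the fourth moment $k$.

The difficulty lies in averaging the information. An input equal to $\pm M$ with total probability $M^{-3}$, and to zero otherwise, has variance $1/M$ and expected information $M$. Yet it reveals nothing on almost all runs.

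### B. Results

**Proposition 1.** *In Example 1 with $\Theta=[-2,0]$, the following statements hold for every $T\ge1$.*

*(a) Every policy has $\sup_\Theta R_T\ge3(T/4)^{1/3}-27$.*

*(b) Let $u_1=\pm(2T)^{1/6}$ with equal probabilities, and let $u_t=U(\Pi_\Theta(y_1/u_1^2))$ for $t\ge2$. Then $\sup_\Theta R_T\le3(T/4)^{1/3}+1$.*

*(c) Let $u_1$ be Gaussian with mean in $U(\Theta)$ and any variance. For $t\ge2$, let $u_t=U(\hat\theta_t)$ with any $\Theta$-valued estimators. Then $\sup_\Theta R_T\ge c\,T^{5/12}$ for an absolute constant $c>0$.*

*Proof.* See Appendix D.

No adaptive policy therefore improves on the worst-case regret of immediate binary exploration by more than 28, at any horizon. Immediate Gaussian exploration loses a power of $T$, because its pulse is too often small. The same mechanism operates in the linear probe model of [11].

## VI. Conclusion

Lazy or immediate exploration remains optimal under the non-linear information dynamics. Under superlinear information, and after one inexpensive pilot, it is also asymptotically minimax for the actual regret among all adaptive policies. For this class of systems, our results address the three directions proposed in [10]: the distribution of the excitation, the large-horizon behaviour, and the dependence of the design on the unknown parameter.

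Theorem 2 uses a known horizon and unconstrained inputs. It does not cover information that grows at most linearly, or exponentially, in the cost. Those cases and vector parameters are left for future work.

## Appendix

### A. Posterior Fisher information

Let $N=[m-w,m+w]\subseteq\Theta$. Draw $\theta$ from the usual prior for van Trees arguments [7], [11],

$$q(\theta)=w^{-1}\cos^2\big(\pi(\theta-m)/(2w)\big),\qquad\theta\in N .$$

In the interior of $N$ we have $-(\log q)''=\pi^2/(2w^3q)>0$. Hence $\mathbb E[-(\log q)''(\theta)]=\pi^2/w^2$.

Fix a policy, and let $\mathcal F_t$ be generated by the seed and $y_1,\dots,y_t$. The next lemma is the posterior Cramér–Rao bound of [13], written for (1).

**Lemma 1.** *For $t\ge0$, almost surely $\operatorname{Var}(\theta\mid\mathcal F_t)\ge1/J_t$, where*

$$0<J_t=\mathbb E\Big[-(\log q)''(\theta)+\sum_{s\le t}g(u_s,\theta)^2-\sum_{s\le t}e_s\,\partial_\theta g(u_s,\theta)\ \Big|\ \mathcal F_t\Big]. \tag{13}$$

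*Proof.* Given the seed, each input is a function of earlier outputs. The posterior density $f$ is therefore proportional to $q(\theta)\exp(-\frac12\sum_{s\le t}(y_s-h(u_s,\theta))^2)$. It is $C^2$ on $N$, both $f$ and $f'$ vanish at the endpoints, and $f'^2/f$ is bounded.

Let $\bar\theta$ be the posterior mean. Integration by parts and the Cauchy–Schwarz inequality give

$$1=\Big(\int(\theta-\bar\theta)f'\Big)^2\le\operatorname{Var}(\theta\mid\mathcal F_t)\int\frac{f'^2}f .$$

Since $\int f''=0$, the last integral equals $\int f\,(-\log f)''$, which is (13). ∎

### B. Proof of Theorem 1

A minimizer exists because $\tilde R$ is continuous and coercive. Fix any schedule $x$, with trajectory $v_t$, and consider the closed set

$$\mathcal X=\{X\ge x_1:\ v_t^X\le v_t\ \text{ for }1\le t\le T-1\}.$$

We first check that $\mathcal X$ is not empty. Taking $v=v'=v_0$ in (6) shows that $\mathcal I(\cdot,v_0)-\mathcal I(0,v_0)$ is superadditive, so it is either unbounded or identically zero. In the first case, a large $X$ gives $v_1^X\le v_{T-1}$, and hence $X\in\mathcal X$. In the second case, (6) gives $\mathcal I(z,v)\le\mathcal I(0,v')$ whenever $v'\le v$. Induction on $t$ then gives $x_1\in\mathcal X$.

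Let $X=\min\mathcal X$ and $\delta_t=v_t-v_t^X\ge0$. If $X=x_1$, the schedule $(X,0,\dots,0)$ improves on $x$ by at least $\sum_{t\ge2}x_t$.

Suppose instead that $X>x_1$. The trajectory $v^X$ depends on $X$ only through $\mathcal I(X,v_0)$. By minimality,

$$\mathcal I(X',v_0)<\mathcal I(X,v_0)\qquad\text{for }x_1\le X'<X. \tag{14}$$

In particular $\delta_1>0$. Minimality and continuity also give $\delta_\tau=0$ for some $\tau\ge2$. Equate the accumulated information of the two schedules at time $\tau$, and apply (6) successively for $t=2,\dots,\tau$. This gives

$$\mathcal I(X,v_0)=\mathcal I(x_1,v_0)+\sum_{t=2}^\tau\big[\mathcal I(x_t,v_{t-1})-\mathcal I(0,v^X_{t-1})\big]\le\mathcal I(\bar X,v_0),$$

where $\bar X=x_1+\sum_{t=2}^\tau(x_t+\lambda\delta_{t-1})$. By (14), $X\le\bar X$. If (6) is strict for $v'<v$, the step $t=2$ is strict, and then $X<\bar X$. Finally,

$$\tilde R(x)-\tilde R(X,0,\dots,0)=\sum_{t=1}^{T-1}(x_t+\delta_t)-X\ge(\bar X-X)+(1-\lambda)\delta_1\ge0 .$$

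This proves the first two claims. The third follows by comparing the lazy schedule with each immediate one. ∎

### C. Proof of Theorem 2

Below, $C$ and $c$ denote positive constants that do not depend on $T$ or on the policy.

**1) Preliminary facts.** Since $\psi(x)/x$ is positive and non-decreasing, $\psi$ is strictly increasing and superadditive. Uniformly in $\theta$,

$$W_T(\theta)=o(\sqrt T),\qquad x_T(\theta)\to\infty,\qquad W_T(\theta)/\log T\to\infty. \tag{15}$$

For the first relation, insert $x=\varepsilon\sqrt T$ in (8), with $\varepsilon>0$ arbitrary. The second follows from $\psi(x_T)\ge cT/W_T$. For the third, suppose $W_T\le C\log T$ along a subsequence. Then $x_T=O(\log T)$, so $\psi(x_T)=T^{o(1)}$, which contradicts $\psi(x_T)\ge cT/W_T$.

Next, $\bar x\to\infty$ and $\bar x^2\cdot(\psi(\bar x)/\bar x)=\log^2T$. Thus $\bar x=o(\log T)$ and $\psi(\bar x)/\log T\to\infty$. Together with (15), this shows that $\rho_T$ exists.

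Since $a$, $b$ and $K$ are continuous and positive,

$$\sup_{T,\,x>0}\big|F_{T,\theta'}(x)/F_{T,\theta}(x)-1\big|\to0\qquad\text{as }|\theta-\theta'|\to0. \tag{16}$$

The same therefore holds for the ratio $W_T(\theta')/W_T(\theta)$.

**2) Proof of (b).** All estimates in this step are uniform in $\theta$ and $\vartheta$.

Let $u$ be a pulse of large level $x$. By Assumption 3, $g(u,\cdot)$ does not vanish on $\Theta$, so $h(u,\cdot)$ is monotone. Least squares over an interval $B'\ni\theta$ projects the measurement onto the interval $h(u,B')$. If $e$ is the noise in that measurement, then

$$(\hat\theta-\theta)^2\le\frac{e^2}{\min_{B'}g(u,\cdot)^2}\le\frac{(1+o(1))\,e^2}{\psi(x)\min_{B'}b}. \tag{17}$$

The pilot costs $O(\bar x)=o(\log T)$. By (17),

$$\mathbb P_\theta(|\vartheta-\theta|>\rho)\le2\exp\big(-c\rho^2\psi(\bar x)\big)=o(1/T).$$

The realized regret is always $O(T)$, so this event contributes $o(1)$. We now condition on a value of $y_1$ with $|\vartheta-\theta|\le\rho$. Then $\theta\in B$ and $|\gamma-g(U(\theta),\theta)|\le C\rho$. By Taylor's theorem,

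$$\ell(U(\theta'),\theta)\le(1+o(1))K(\theta)(\theta'-\theta)^2\qquad\text{for }\theta'\in B. \tag{18}$$

*Immediate branch.* By (7) and (16)–(18), the expected regret from $t=2$ onwards is at most

$$(1+o(1))F_{T,\vartheta}(x_T(\vartheta))=(1+o(1))W_T(\theta).$$

This branch requires $j(\theta)\le C\rho$. If $Z\cap\Theta'=\emptyset$, that is impossible for $\theta\in\Theta'$ and large $T$. Otherwise, by compactness, such a $\theta\in\Theta'$ is within $o(1)$ of $Z\cap\Theta'$. Then (16) gives $W_T(\theta)\le(1+o(1))V_T(\Theta')$.

*Lazy branch.* Put $s_t=t+1/\rho$, $d_t=\hat\theta_t-\theta$ and $m_t=\mathbb E_\theta[d_t^2\mid y_1]$. Since $|\gamma|\ge\sqrt\rho$, the mean value theorem gives

$$h(u_t,\hat\theta_t)-h(u_t,\theta)=\gamma\kappa_td_t,\qquad|\kappa_t-1|\le\eta:=C\sqrt\rho,$$

where $\kappa_t$ is determined by $\theta$ and the data before time $t$. The projection in (10) does not increase the error. Hence, for large $T$,

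$$m_{t+1}\le\Big(1-\frac{1-\eta}{s_t}\Big)^2m_t+\frac1{\gamma^2s_t^2}.$$

Multiplying by $s_t$ and using $1/s_t\le\rho$, we obtain

$$s_tm_{t+1}\le s_{t-1}m_t-(1-2\eta-\rho)m_t+\frac1{\gamma^2s_t}.$$

Sum over $t=2,\dots,T$ and use $s_1m_2\le2\rho$. This yields $\sum_{t=2}^Tm_t\le(1+o(1))\gamma^{-2}\log T$.

By (18), the expected regret of this branch is at most $(1+o(1))K(\theta)\gamma^{-2}\log T$. If $Z\cap\Theta'=\emptyset$, this is at most $(1+o(1))V_T(\Theta')$, because $j(\theta)/\gamma^2\to1$. Otherwise we use that it is $O(\rho^{-1}\log T)=o(\min_\Theta W_T)$. This proves (b).

**3) A bound on the information along each trajectory.** Fix $\theta_0\in\Theta'$ and $\varepsilon\in(0,\frac12)$. Constants may now depend on both. Write $a_0,b_0,K_0,j_0$ for the values at $\theta_0$. Use the prior of Appendix A on an interval $N\subseteq\Theta'$ of half-length $w$ that contains $\theta_0$. For a given policy, let $r\le\sup_{\Theta'}R_T$ be its regret averaged over the prior.

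Let $\tilde\theta(u)$ minimize $|u-U(\cdot)|$ over $N$, and put $\chi(u)=\varphi(u)\mathbf 1\{|u|>L\}$. We claim that there are $L$, $C$ and $w_0\in(0,1]$ such that, for all $w\le w_0$, $\theta\in N$ and $u\in\mathbb R$,

$$\ell(u,\theta)\ge(1-\varepsilon)\big[a_0\chi(u)+K_0(\tilde\theta(u)-\theta)^2\big], \tag{19}$$

$$g(u,\theta)^2\le(1+\varepsilon)\big[b_0\psi(\chi(u))+j(\theta)\big]+C\ell(u,\theta). \tag{20}$$

For $|u|>L$ with $L$ large, both follow from (7), continuity of $a$ and $b$, and $|\tilde\theta-\theta|\le2w$.

For $u$ in a small fixed neighbourhood of $U(\theta_0)$, inequality (19) follows from Taylor's theorem and

$$|u-U(\theta)|\ge|U(\tilde\theta(u))-U(\theta)|\ge\min_N|U'|\cdot|\tilde\theta(u)-\theta| .$$

For the remaining $u\in[-L,L]$, the loss $\ell$ is bounded away from zero, while the right side of (19) is $O(w^2)$.

On $[-L,L]\times\Theta$ we have $|g(u,\theta)-g(U(\theta),\theta)|\le C|u-U(\theta)|$ and $\ell\ge c(u-U(\theta))^2$. These give (20) for $|u|\le L$, and the claim is proved. We also take $L$ so large that $(\partial_\theta g)^2\le C_1\psi(\chi(u))$ for $|u|>L$, with a constant $C_1>0$.

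Define the observable quantities

$$X=\sum_{s=1}^T\chi(u_s),\qquad S_t=\sum_{s\le t}\psi(\chi(u_s))\le\psi(X).$$

The input $u_{t+1}$ is $\mathcal F_t$-measurable, so (19) and Lemma 1 give

$$r\ge(1-\varepsilon)\,\mathbb E\Big[a_0X+\sum_{t=0}^{T-1}\frac{K_0}{J_t}\Big]. \tag{21}$$

To bound $J_t$, split $\sum_{s\le t}e_s\partial_\theta g(u_s,\theta)$ as $M_t+M_t'$. Here $M_t$ collects the times with $|u_s|>L$, and $M'_t$ collects the others. Given $\theta$, the sum $M_t'$ is a martingale with bounded coefficients, so $\mathbb E|M'_t|\le C\sqrt t$.

Let $\langle M\rangle_t\le C_1S_t$ be the sum of the squared coefficients of $M_t$. Put $\beta=2\varepsilon b_0/C_1$ and $Y_t=\beta|M_t|-\beta^2\langle M\rangle_t/2$. The two variables $\exp(\pm\beta M_t-\beta^2\langle M\rangle_t/2)$ have mean one. Therefore

$$\mathbb E\,Y_t^+\le\mathbb E\,e^{Y_t}\le2,\qquad|M_t|\le\varepsilon b_0S_t+Y_t^+/\beta .$$

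Set $\bar j=\max_Nj$ and

$$D_t=\mathbb E\Big[-(\log q)''(\theta)+C\sum_{s\le t}\ell(u_s,\theta)+|M'_t|+Y_t^+/\beta\ \Big|\ \mathcal F_t\Big]\ge0 .$$

Since $S_t$ is $\mathcal F_t$-measurable, (13) and (20) yield

$$J_t\le(1+2\varepsilon)(b_0S_t+t\bar j)+D_t,\qquad\mathbb E D_t\le C\big(w^{-2}+r+\sqrt t\big), \tag{22}$$

with $C$ independent of $w$. We will not need the expectation of $S_t$, which may be infinite.

**4) Lower bound when $Z\cap\Theta'=\emptyset$.** Let $\theta_0$ maximize $K/j$ on $\Theta'$. Fix $w\le w_0$ so small that $\bar j\le(1+\varepsilon)j_0$. We may assume $r\le V_T(\Theta')$, since otherwise there is nothing to prove.

Let $t_0=\lceil\log T\rceil$. By (22) and the inequality $1/(A+D)\ge1/A-D/A^2$,

$$\sum_{t=t_0}^{T-1}\frac1{J_t}\ge\frac{\log(T/t_0)-\log\big(1+b_0\psi(X)/\bar j\big)}{(1+2\varepsilon)\bar j}-\sum_{t=t_0}^{T-1}\frac{D_t}{j_0^2t^2}.$$

The last sum has bounded expectation. Since $\log\psi(x)=o(x)$, the function $a_0x-C\log(1+b_0\psi(x)/\bar j)$ is bounded below for any fixed $C$. Thus (21) gives

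$$r\ge\frac{1-\varepsilon}{(1+2\varepsilon)(1+\varepsilon)}\,\frac{K_0}{j_0}\log T-O(\log\log T).$$

Letting $T\to\infty$ and then $\varepsilon\to0$ proves the lower bound in this case.

**5) Lower bound when $Z\cap\Theta'\ne\emptyset$.** Fix $\theta_0\in Z\cap\Theta'$. Write $W=W_T(\theta_0)$ and $F=F_{T,\theta_0}$, with $F(0)=\infty$. Take $w=T^{-1/4}$. We may assume $r\le2W$.

Since $j_0=0$, we have $\bar j\le Cw^2$. By (15) and (22),

$$J_t\le(1+2\varepsilon)b_0S_t+D_t',\qquad D_t'\ge0,\qquad\mathbb ED_t'\le C\sqrt T .$$

Let $G_t=\{D'_t\le\varepsilon K_0T/(2W)\}$. Markov's inequality and (15) give $\mathbb P(G_t^c)\le CW/\sqrt T\to0$, uniformly in $t$.

Put $\xi_t=\psi^{-1}(S_t)\le X$. We claim that on $G_t$,

$$a_0\xi_t+\frac{TK_0}{J_t}\ge\frac{\min\{F(\xi_t),2W\}}{1+3\varepsilon}.$$

If $b_0S_t\ge K_0T/(2W)$, then $J_t\le(1+3\varepsilon)b_0\psi(\xi_t)$, and the left side is at least $F(\xi_t)/(1+3\varepsilon)$. Otherwise $J_t\le(1+3\varepsilon)K_0T/(2W)$, and the left side is at least $2W/(1+3\varepsilon)$. This proves the claim.

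Define

$$\Delta_t=a_0(X-\xi_t)+\big(\min\{F(\xi_t),2W\}-W\big),$$

a sum of two non-negative terms. The expression inside the expectation in (21) is the average over $t$ of $a_0X+TK_0/J_t$. Discarding $G_t^c$ loses at most $2W\,\mathbb P(G_t^c)$, so

$$r\ge\frac{1-\varepsilon}{1+3\varepsilon}\Big(W+\frac1T\sum_{t=0}^{T-1}\mathbb E\Delta_t\Big)-o(W). \tag{23}$$

Since $\varepsilon$ is arbitrary, the minimax regret is at least $(1-o(1))W_T(\theta_0)$ for each fixed $\theta_0\in Z\cap\Theta'$. By (16), finitely many such points approximate the maximum in (9) to any prescribed relative accuracy, for all $T$. Together with steps 2 and 4, this proves (a).

**6) Proof of (c).** For $\psi(x)=x^p$, minimizing (8) gives $x_T=(pKT/(ab))^{1/(p+1)}$ and $W_T=(1+1/p)\,a\,x_T$. This proves (12). In the notation of step 5, it also gives

$$\frac{F(zx^*)}W=\frac{pz+z^{-p}}{p+1}.$$

The right side does not depend on $T$. It is strictly convex, with minimum value 1 at $z=1$.

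A sequence of policies attaining (11) has $r\le(1+o(1))W$. By (23), $T^{-1}\sum_t\mathbb E\Delta_t\le9\varepsilon W$ for large $T$. Hence some deterministic $t\le\delta T$ has $\mathbb E\Delta_t\le9\varepsilon W/\delta$. For this $t$, the event $\{\Delta_t\le\sqrt\varepsilon\,W\}$ has probability at least $1-9\sqrt\varepsilon/\delta$.

On that event, $\xi_t/x^*$ and $X/x^*$ differ from 1 by an amount that tends to zero with $\varepsilon$, uniformly in $T$. Let $s\le t$ maximize $\chi(u_s)$. Then

$$\xi_t^p=\sum_{s'\le t}\chi(u_{s'})^p\le\chi(u_s)^{p-1}X,\qquad\chi(u_s)\le X .$$

For small $\varepsilon$, it follows that $|\chi(u_s)-x^*|\le\delta x^*$ and $X-\chi(u_s)\le\delta x^*$. Inputs with $|u|\le L$ have $\varphi(u)=O(1)=o(x^*)$.

The event in (c) therefore has prior-averaged probability at least $1-9\sqrt\varepsilon/\delta$ for large $T$. The supremum over $\theta$ is no smaller. Letting $\varepsilon\to0$ completes the proof. ∎

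### D. Proof of Proposition 1

Here $\ell=(u-\mu)^2$ with $\mu=-(\theta+1)\in[-1,1]$. Put

$$V=\min_{z>0}\big(z+T/z^2\big)=c_0T^{1/3},\qquad c_0=3\cdot4^{-1/3}<1.89 .$$

For the lower bounds, centre the prior of Appendix A at $\theta=-1$, so that $|\mu|\le w$. Since $g=u^2$, formula (13) becomes

$$J_t=\sum_{s\le t}u_s^4+D_t,\qquad D_t\ge0,\qquad\mathbb ED_t=\pi^2/w^2. \tag{24}$$

*Proof of (a).* Take $w=T^{-1/6}$. Put $\alpha_t=u_t-\mathbb E[\mu\mid\mathcal F_{t-1}]$ and $X=\sum_{t\le T}\alpha_t^2$. By the bias–variance decomposition and Lemma 1, the prior-averaged regret satisfies

$$r\ge\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[X+\frac T{J_t}\Big].$$

Expand $u_s^4\le(|\alpha_s|+w)^4$ and sum over $s$. With $Q=(\sqrt X+w)^2$, this gives

$$\sum_{s\le T}u_s^4\le X^2+4wX^{3/2}+6w^2X+4w^3\sqrt{TX}+Tw^4\le Q^2+4w^3\sqrt{TX}+Tw^4 .$$

If $X\ge V$ or $J_t\le T/V$, then $X+T/J_t\ge V$. Otherwise put $z=\sqrt{J_t}>\sqrt{T/V}$. By the definition of $V$, we have $X+T/J_t\ge V-(Q-X)-(z-Q)$. Moreover,

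$$Q-X\le2w\sqrt V+w^2,\qquad z-Q\le\frac{(z^2-Q^2)^+}z\le\sqrt{\frac VT}\,\big(4w^3\sqrt{TV}+Tw^4+D_t\big).$$

Both upper bounds are non-negative, so subtracting them from $V$ gives a lower bound on $X+T/J_t$ in all cases. Taking expectations,

$$r\ge V-\big[(3+\pi^2)\sqrt{c_0}+T^{-1/3}+4c_0T^{-1/6}\big]\ge V-27 .$$

*Proof of (b).* Let $x=(2T)^{1/3}$. The first input has expected loss $x+\mu^2$. Each later input has expected loss at most $1/x^2$. The total is at most $x+T/x^2+1=V+1$.

*Proof of (c).* Take $w=T^{-1/4}$, and let $x$ be the variance of $u_1$. Condition on a seed for which $|u_1|\le2T^{1/8}$, and let $r'$ be the conditional prior-averaged regret.

For $s\ge2$ we have $|u_s|\le1$, and hence $u_s^4\le2(u_s-\mu)^2+2w^2$. By (24), the conditional mean of $J_t$ is at most $(\pi^2+18)\sqrt T+2r'$. Lemma 1 and Jensen's inequality give $r'\ge T/(28\sqrt T+2r')$. It follows that $r'\ge\sqrt T/30$.

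The event $|u_1|\le2T^{1/8}$ has probability at least $c\min\{1,T^{1/8}x^{-1/2}\}$. The first input alone has expected loss at least $x$. Therefore

$$r\ge\max\Big\{x,\ \frac c{30}\min\big\{T^{1/2},\,T^{5/8}x^{-1/2}\big\}\Big\}.$$

If $x\ge T^{5/12}$, the first term is at least $T^{5/12}$. Otherwise the second is at least $cT^{5/12}/30$. ∎
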